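# Two-Dimensional Subspace Conjugate Gradient Methods with Bounded Nonnegative Coefficients Have Optimal Exponent 3/2 on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper measures what a subspace conjugate gradient method gains from a third search direction. The objective is convex with an $L$-Lipschitz gradient, and the dimension is unrestricted. The coefficients are nonnegative and bounded: gradient coefficients by $B/L$, and products of consecutive momentum coefficients by $B$. For every horizon $N$, we construct one function on which every such iteration in the plane of the gradient and the previous step has error at least of order $LR^2N^{-3/2}(B\ln N)^{-75}$, where $R$ is the initial distance to a minimizer. The bound therefore covers adaptive rules, random rules, and rules that know the objective. A randomized method in the same class has expected error $O(LR^2N^{-3/2})$. Consequently, for fixed $B\ge2$, the optimal exponents with one, two and three directions are $1$, $3/2$ and $2$.

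**Keywords:** unconstrained optimization; conjugate gradient method; subspace method; heavy-ball method; lower complexity bound

## 1. Introduction

Conjugate gradient methods store only a few vectors, which makes them a standard tool for the large-scale problem

$$\min_{x\in\mathbb R^n}f(x).\tag{1}$$

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Once the step size is absorbed into the coefficients, each classical method takes the form

$$s_k=-\alpha_kg_k+\beta_ks_{k-1},\qquad s_{-1}=0.\tag{2}$$

Polyak's heavy-ball method [1] has this form as well.

Yuan and Stoer [2] chose $\alpha_k,\beta_k$ by minimizing a quadratic model on $\operatorname{Span}\{g_k,s_{k-1}\}$, and Dai and Kou [3] combined this with Barzilai–Borwein estimates. Andrei [4] added the direction $y_{k-1}$. Huo, Yang, Wang and Yao [5] used $y_{k-1}^*=g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}$ instead, which gives the same span when the gradients are nonzero. They asked whether this three-dimensional subspace is of value, and supported it with a global convergence theorem and experiments. Such evidence compares particular formulas. Comparing the subspaces themselves requires a lower bound that is independent of how the coefficients are selected.

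Several results describe the behavior of (2) on smooth convex functions. Ghadimi et al. [6] proved $O(1/N)$ rates for the heavy-ball method. Goujaud et al. [7] showed that no constant pair $(\alpha,\beta)$ accelerates on smooth strongly convex functions. Das Gupta et al. [8] found examples on which the Fletcher–Reeves and Polak–Ribière–Polyak methods are no better than steepest descent. In the positive direction, Karimi and Vavasis [9] reached the optimal rate by switching to Nesterov's steps [10], and He and Zhang [11] accelerated (2) itself through randomized schedules. The examples in [7,8] are fitted to a given rule, so they do not limit other adaptive or random rules.

In this paper, we determine the optimal exponent of (2) over all nonnegative, bounded coefficients in the sense of Assumption 2 below. The main result, Theorem 1, gives a single function on which no such sequence beats $N^{-3/2}$ by more than a power of $B\ln N$. Theorem 2 shows that the exponent is attained within the class. It follows the idea of randomized schedules in [11], and we claim no priority for its rate. Nesterov's method attains $N^{-2}$ with bounded coefficients in the subspace of [4,5], so the third direction is worth exactly half an order. Negative or unbounded coefficients, such as the long steps of [12], are not covered.

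The mechanism is as follows. To gain speed along a gentle slope, (2) must accumulate gradients with almost no damping. Our function contains oscillators whose size then grows by a relative amount of about $(L\alpha_k)^2$ per step, and large oscillations hide the slope. This restricts $\sum(L\alpha_k)^2$ to polylogarithmic size. The speed is therefore at most about $\sqrt N$, and the distance travelled at most about $N^{3/2}$.

Section 2 describes the methods. Section 3 constructs the hard function, and Section 4 proves the two bounds. Section 5 compares the three subspaces, and Section 6 concludes.

## 2. Search Directions and Coefficients

This section fixes the class of methods and states the algorithm used for the upper bound.

### 2.1. Direction Models

Consider the iteration

$$s_k=-\alpha_kg_k+\beta_ks_{k-1}-\gamma_ky_{k-1},\qquad \beta_0=\gamma_0=0.\tag{3}$$

**Situation I:** three directions. All terms of (3) are allowed.

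**Situation II:** two directions. Here $\gamma_k=0$, which gives (2).

**Situation III:** one direction. Here $\beta_k=\gamma_k=0$.

**Assumption 1.** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. We write $f^*=f(x^*)$.

**Assumption 2.** For a given $B\ge1$ and all indices,

$$0\le\alpha_k,\gamma_k\le B/L,\qquad\beta_k\ge0,\qquad\beta_{j+1}\beta_{j+2}\cdots\beta_k\le B\quad(j<k).$$

Assumption 2 permits restarts and every choice $\beta_k\in[0,1]$. It places no restriction on the information or work used to select the coefficients. A line search or plane search is covered whenever its output satisfies these bounds.

### 2.2. A Randomized Choice of Coefficients

The absolute constants $k_0\ge5$ and $c_0\le1/2$ are fixed in the proof of Theorem 2.

---

**Algorithm 1:** Two-term method with random step lengths

1. Given $x_0,L,N$, set $h=c_0(N+k_0)^{-1/4}$, $v_0=0$ and $k=0$.
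2. Draw $T_k$ uniformly from $[1,2]$, independently of the past. Set $x_{k+1}=x_k+hT_kv_k$.
3. Set $v_{k+1}=\rho_k(v_k-hT_kg_{k+1}/L)$, where $\rho_k=\frac{k+k_0-4}{k+k_0+1}$.
4. Set $k:=k+1$. If $k<N$, go to step 2.

---

This is (2) with $\alpha_0=0$ and, for $k\ge1$, $\alpha_k=h^2\rho_{k-1}T_kT_{k-1}/L$ and $\beta_k=\rho_{k-1}T_k/T_{k-1}$. The ratios $T_k/T_{k-1}$ telescope, so every realization satisfies Assumption 2 with $B=2$.

## 3. The Hard Function and Its Properties

Below, $C,c_1,c_2$ denote positive absolute constants, and $C$ may change from line to line. Fix $N\ge2$ and put

$$S=\lceil C_0B\ln N\rceil,\qquad M=S^S,\qquad V=S^{75}\sqrt N,\qquad\Delta=NV.$$

The absolute constant $C_0$ is chosen so large that $S/B$ exceeds every other absolute constant used, and each of the finitely many quantities $C(BNS)^C$ that occur is at most $2^S$.

In this section and Section 4.1, $\Pr$ and $\mathbb E$ refer to $\lambda$ uniform on $[1/2,1]$. The geometric mean of $h\ge0$ is $\operatorname{GM}h=\exp\mathbb E\ln h$. It is multiplicative, superadditive, and at most the $L^2$ norm.

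### 3.1. The Construction

We first work in a separable Hilbert space. A point consists of a scalar $u$, which carries the slope, and one pair $(z,Y)$ for each of finitely many *modules*. The scalar $z$ is a clock. The vector-valued function $Y\in L^2(\Pr)$ is a family of oscillators, and $\|Y\|_\Lambda^2=\mathbb E\,\lambda|Y(\lambda)|^2$.

**Parameters.** There is one module for every choice of the following data:

- two positions $u',u''\in\frac12\mathbb Z\cap[0,\Delta+1]$;
- a curvature $\mu\in\{1,2^{-1},\dots,2^{-S}\}$, with which we write $\zeta=\sqrt\mu\,z$;
- a depth $d\in\{0,\dots,S\}$;
- pairs $(A_r,b_r)$, $1\le r\le d$, obeying

$$(A_1,b_1)=(M^{-21},M^{-11}),\qquad(A_{r+1},b_{r+1})\in\{(S^{50}A_r,b_r),\,(A_r,S^{50}b_r)\};\tag{4}$$

- thresholds $Z_r\in[S^{-9}b_r,M^{14}]$, $1\le r\le d$, each an integer power of $1+S^{-5}$.

Each threshold has at most $S^7$ possible values, so there are at most $M^8$ modules. Also, $b_r\le M^{39}$.

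**Components.** For each separable Hilbert space, let $\Phi$ denote its Gaussian feature map into a separable Hilbert space:

$$\langle\Phi(\xi),\Phi(\xi')\rangle=\exp(-\|\xi-\xi'\|^2/2).$$

One may take $\Phi(\xi)=e^{-\|\xi\|^2/2}\bigoplus_i\xi^{\otimes i}/\sqrt{i!}$. This map is smooth, and differentiating the kernel gives $\|D\Phi\|,\|D^2\Phi\|\le2$.

The function $Y$ has a scalar *witness* component $Y_w$ and layers $0,\dots,d$. Layer $0$ consists of two scalar components $Y',Y''$. Let $Y^r$ collect layers $0,\dots,r-1$. For $r\ge1$, layer $r$ has one *channel* $c=(r,\ell)$ for each power of two $\ell\in[M^{-35},S^{-14}b_r]$. Its component $Y_c$ takes values in the space containing $\Phi(Y^r/\ell)$. A module has at most $S^3$ channels.

**Couplings.** Fix smooth functions $\chi_0,\chi:\mathbb R\to[0,1]$. The first equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. The second equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The *source* is

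$$W_0=-M^{-10}\big[\chi_0(u-u')(\sin\mathbb EY_w+\sin\mathbb EY')+\chi_0(u-u'')\sin\mathbb EY''\big].$$

For a channel $c=(r,\ell)$, define

$$\Gamma_c=\tfrac12\mathbb E\ln(|Y^r|^2+\ell^2),\qquad
\varphi_c=\chi\Big(S^5\big(\tfrac{\zeta}{Z_r}-1\big)\Big)\,\chi\Big(\ln\tfrac{A_r}{S^{14}\ell}-\Gamma_c\Big),$$

$$\widetilde W_c=-S^{-4}\ell\,\varphi_c\,\langle\Phi(Y^r/\ell),\mathbb EY_c\rangle.\tag{5}$$

Let $\nu_c$ be the supremum of the norms of the derivatives of orders $0,1,2$ of $\xi\mapsto\langle\Phi(\xi),\mathbb EY_c\rangle$ over $\|\xi-Y^r/\ell\|\le1$.

**Lemma 1.** There is a function $W_c(\zeta,Y^r,Y_c)$ with $CS^{-4}$-Lipschitz gradient whose value and gradient agree with those of $\widetilde W_c$ on $E_c=\{\nu_c\le\ell\}$.

**Proof of Lemma 1.** We use Whitney's extension theorem in Hilbert space [13,14]. It states that if, on an arbitrary subset,

$$|F(a)-F(b)-\langle G(b),a-b\rangle|\le K\|a-b\|^2,\qquad\|G(a)-G(b)\|\le K\|a-b\|,$$

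then some function on the whole space has $CK$-Lipschitz gradient, and has value $F$ and gradient $G$ on the subset.

The gradient of $\Gamma_c$ is bounded by $1/(2\ell)$ and is $\ell^{-2}$-Lipschitz. Since $S^{-5}Z_r\ge\ell$, the gradient of $\varphi_c$ is bounded by $C/\ell$ and is $C\ell^{-2}$-Lipschitz.

On the ball of radius $\ell$ about a point of $E_c$, the three derivatives defining $\nu_c$, taken at $\xi=Y^r/\ell$, are at most $3\ell$. On that ball, therefore, $|\widetilde W_c|\le CS^{-4}\ell^2$, $\|\nabla\widetilde W_c\|\le CS^{-4}\ell$, and $\nabla\widetilde W_c$ is $CS^{-4}$-Lipschitz. The last bound verifies the hypothesis for points of $E_c$ closer than $\ell$. The first two verify it for all other pairs. $\square$

We choose $W_c$ to depend only on $\ell$ and the parameters of layers at most $r$. By (5),

$$W_c=0\ \text{ and }\ \nabla W_c=0\qquad\text{if }Y_c=0\text{ and }\zeta\le Z_r.\tag{6}$$

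**The clock.** Let $D$ be the distance from $(\sqrt\lambda\,Y,\zeta)$ to the convex cone $\{(a,b):\|a\|\le b\}$. Then $D^2/2$ is convex with $1$-Lipschitz gradient. The projection formula for this cone gives $\nabla_Y(D^2/2)=\delta\lambda Y$ for a scalar $\delta\in[0,1]$. It also shows that $F=-\partial_\zeta(D^2/2)$ satisfies

$$\max\{0,(\|Y\|_\Lambda-\zeta)/2\}\le F\le\|Y\|_\Lambda+|\zeta|.\tag{7}$$

**The objective.** Let $H(0)=0$ and $H'(t)=\min\{1,\max\{0,t\}\}$. With sums over all modules, put $q=(\Delta^2+\Delta\sum\|Y\|_\Lambda^2)^{1/2}-\Delta$ and

$$f=-u+\Delta H\Big(\frac{u+q}\Delta-2\Big)+f_1,\tag{8}$$

$$f_1=\frac{(u-3\Delta)^2}{2M}+\sum\Big(\frac{\|Y\|_\Lambda^2+\zeta^2+D^2}2+W_0+\sum_cW_c\Big).$$

The starting point is $x_0=0$.

### 3.2. Basic Properties

**Lemma 2.** The function (8) satisfies Assumption 1 with $L=6$ and $R=3\Delta$. Moreover, $f-f^*\ge\frac52\Delta-u$ everywhere.

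**Proof of Lemma 2.** In the variables $(u,\zeta,Y)$, the explicit quadratic terms of $f_1$ have curvature $1/M$ in $u$, and between $1/2$ and $1$ in the other variables. The sources have total gradient and Hessian norms at most $CM^{-2}\le1/M$. In each module, $\sum_c\nabla W_c$ is $(C/S)$-Lipschitz. Thus $f_1$ is convex with $3$-Lipschitz gradient. This remains true in the variables $z$, because $\mu\le1$.

The function $q$ is convex, $\|\nabla q\|^2\le\Delta$, and $\nabla q$ is $1$-Lipschitz. Hence the middle term of (8) is also convex with $3$-Lipschitz gradient.

Let $x^*$ have $u=3\Delta$ and all other coordinates zero. By (6), $f_1$ and $\nabla f_1$ vanish there, so $f_1\ge0$ everywhere. Also $\nabla f(x^*)=0$ and $f(x^*)=-\frac52\Delta$. The last claim follows from $f\ge-u$. $\square$

The next lemma describes how an oscillator responds to an impulse. Let $t_k\in[1,2B]$ and real numbers $\tilde a_k$ be given on an interval of at most $N$ indices. Define polynomials $P_{kj}(\lambda)$ by $P_{jj}=0$, $P_{j+1,j}=t_j$ and

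$$\frac{P_{k+1,j}-P_{kj}}{t_k}-\frac{P_{kj}-P_{k-1,j}}{t_{k-1}}=-\lambda\tilde a_kP_{kj}\qquad(k>j).\tag{9}$$

The weak-type resolvent bound used below is a familiar tool from localization theory [15].

**Lemma 3.** With $\ln^-t=\max\{0,-\ln t\}$:

(a) $P_{ij}P_{kl}-P_{il}P_{kj}=P_{lj}P_{ki}$ for $j<l<i<k$;

(b) $\mathbb E\ln^-|P_{kj}|\le4$ for $j<k$;

(c) $\max_{[1/2,1]}|P_{li}|\le CB^4N^{13}\|P_{kj}\|_{L^2}$ for $j\le i<l\le k$.

**Proof of Lemma 3.** Take two solutions $\phi,\psi$ of the recurrence with constant Wronskian $(\phi_k\psi_{k+1}-\psi_k\phi_{k+1})/t_k=1$. Then $P_{kj}=\phi_j\psi_k-\psi_j\phi_k$, and (a) is the Plücker identity.

With zero boundary values at $j$ and $k$, the recurrence has matrix $K-\lambda\operatorname{diag}(\tilde a)$, where $K$ is symmetric positive definite. Its inverse has entries

$$G_{il}(\lambda)=P_{ij}P_{kl}/P_{kj}\qquad(j<i\le l<k).$$

Diagonalizing $K^{-1/2}\operatorname{diag}(\tilde a)K^{-1/2}$ gives

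$$G_{il}(\lambda)=\frac1\lambda\sum_p\frac{e_p}{\lambda^{-1}-\eta_p},\qquad\eta_p\in\mathbb R,\qquad\sum_p|e_p|\le\sqrt{G_{ii}(0)G_{ll}(0)}.$$

Boole's identity [16] states that, for positive $e_p$, the set $\{x:|\sum e_p/(x-\eta_p)|>T\}$ has length $2\sum e_p/T$. Splitting the sum by sign and substituting $x=1/\lambda$ gives

$$\Pr(|G_{il}|>T)\le16\sqrt{G_{ii}(0)G_{ll}(0)}/T.\tag{10}$$

Since $P_{ij}(0)=t_j+\dots+t_{i-1}$, we have $G_{ii}(0)\le\min\{P_{ij}(0),P_{ki}(0)\}$.

Taking $i=j+1$ and $l=k-1$ yields $\Pr(|P_{kj}|<\delta)\le16\delta$. This is also true for $k=j+1$. Integration gives $\mathbb E\ln^-|P_{kj}|\le1+\ln16<4$, which is (b).

Now take $i=l$ in (10) and use the same estimate for the other factor of $G_{ii}$. Each of the events $|P_{ij}|>T^2|P_{kj}|$ and $|P_{ki}|>T^2|P_{kj}|$ has probability at most $48BN/T$. Apply this twice with $T=1000BN^3$, and then use Chebyshev's inequality. For the indices in (c), we obtain $|P_{li}|\le4NT^4\|P_{kj}\|_{L^2}$ outside a set of probability less than $1/(4N^2)$.

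Markov's inequality gives $\max|P'|\le4N^2\max|P|$ on $[1/2,1]$ for polynomials of degree at most $N$. So $|P_{li}|$ is at least half its maximum with probability at least $1/(4N^2)$. This proves (c). $\square$

## 4. Convergence Analysis

### 4.1. The Lower Bound

Fix any run of $N$ steps of (2) on (8) that satisfies Assumption 2. Let $\delta_k=u_{k+1}-u_k$. We will show that $\delta_k\le V$ for every $k<N$. Suppose, throughout Lemmas 4–6, that this fails.

**Lemma 4.** There are intervals of indices $I\subset J$ and numbers $t_k\in[1,2B]$, $k\in J$, with the following properties. Put $a_k=\alpha_k/t_k$, $m=\sum_Ia_k$, $n=|I|$ and $k_*=\max J$.

(a) If $k-1,k\in J$, then $s_k/t_k=s_{k-1}/t_{k-1}-a_kg_k$.

(b) We have $0=u_0\le\dots\le u_{k_*}\le\Delta$, and $\delta_{k-1},\delta_k\ge1$ for $k\in I$. The interval $I$ contains neither endpoint of $J$.

(c) Every module satisfies $\|Y_{k_*}\|^2\le30\Delta$.

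(d) The interval $I$ contains disjoint subintervals $I_0<I_1<\dots<I_{4S+1}$, each satisfying

$$|I_i|\ge\frac n{2S^3},\qquad\sum_{I_i}a_k\ge\frac m{2S^3}\ge S,\qquad\sum_{I_i}a_k^2\ge S^{140}.$$

**Proof of Lemma 4.** Let $K$ be the first index with $\delta_K>V$. Put $w_k=1-H'((u_k+q_k)/\Delta-2)\in[0,1]$. Whenever $0\le u_k\le\Delta$, the bound on the sources gives

$$w_k\le-\partial_uf(x_k)\le w_k+4\Delta/M.$$

By induction, $\delta_k\ge0$ and $0\le u_k\le\Delta$ for $k\le K$. With $\pi_j=\beta_{j+1}\cdots\beta_K$ and $\pi_K=1$, unrolling (2) gives

$$\sum_{j\le K}\alpha_jw_j\pi_j\ge V-1.$$

The sequence $\bar\pi_j=\max_{i\le j}\pi_i$ is nondecreasing, and Assumption 2 gives $\bar\pi_j/B\le\pi_j\le\bar\pi_j\le B$. Indices with $\bar\pi_j\le1/(NB)$ contribute at most $1$. The others split into at most $S$ intervals on which $\bar\pi$ varies by a factor of at most two. One of them, $J$, satisfies $\sum_J\alpha_jw_j\ge(V-2)/(BS)$.

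Set $t_j=(\max_J\bar\pi)/\pi_j\in[1,2B]$. Then $\beta_j=t_j/t_{j-1}$, which proves (a), and $\sum_Ja_jw_j\ge2V/S^3$. Shorten $J$ so that it ends at its last index with $w_j>0$. At this index $q<3\Delta$, which proves (c).

Let $j_0$ be the first index of $J$ at which the partial sum of $a_jw_j$ reaches $1$. By (a), $\delta_k\ge1$ for $j_0\le k\le k_*$. Also $\sum_{j_0<j<k_*}a_j\ge V/S^3$. Among the subintervals of $(j_0,k_*)$, choose $I$ to maximize $m^2/n$. Then (b) holds, and

$$m^2/n\ge V^2/(S^6N)=S^{144}.$$

Since $m\le Bn$, both $m$ and $n$ are at least $S^{142}$.

Divide $I$ into $S^3$ blocks with lengths between $n/(2S^3)$ and $2n/S^3$. By maximality, each block has $\sum a_k\le\sqrt2\,mS^{-3/2}$. The blocks with $\sum a_k\ge m/(2S^3)$ carry at least $m/2$ in total, so there are at least $S^{3/2}/3\ge4S+2$ of them. On each, the Cauchy–Schwarz inequality gives $\sum a_k^2\ge m^2/(8S^3n)\ge S^{140}$. $\square$

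Choose $j'<j''$ in $I_0$ with $a_{j'},a_{j''}\ge1/N$. Choose allowed parameters with

$$|u'-u_{j'}|\le\tfrac14,\qquad|u''-u_{j''}|\le\tfrac14,\qquad S^{-2}\le\mu mn\le2S^{-2}.$$

From now on, we consider only modules with these values. All of them take part in the same run, and so share $u_k$, $a_k$ and $t_k$.

By Lemma 4(b), up to time $k_*$ the two terms of the source act only at times $j'$ and $j''$, respectively. By (6), the module is zero through time $j'$. We have

$$\nabla_Yf(x_k)=\theta_k\lambda Y_k+\nabla_Y\Big(W_0+\sum_cW_c\Big)(x_k),$$

where the scalar $\theta_k\in[1,3]$ may depend on the module. Define $P_{kj}$ by (9) with $\tilde a_k=\theta_ka_k$. Lemma 4(a) gives

$$Y_k(\lambda)=-\sum_{j'\le j<k}a_jP_{kj}(\lambda)\,\nabla_Y\Big(W_0+\sum_cW_c\Big)(x_j)(\lambda).\tag{11}$$

In particular, the witness equals $M^{-10}a_{j'}P_{kj'}$. Lemmas 4(c) and 3(c) therefore imply

$$\max_{[1/2,1]}|P_{kj}|\le M^{11}\qquad(j'\le j<k\le k_*).\tag{12}$$

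We will compare $Y$ with the response to mutually orthogonal impulses. For $c=(r,\ell)$, put $\sigma_{c,j}=S^{-4}\ell a_j\varphi_c(x_j)$. For $1\le r\le d+1$, define

$$\bar\sigma_{r,j}^2=M^{-20}a_j^2\,\mathbf 1_{j\in\{j',j''\}}+\sum_{c\text{ in layers below }r}\sigma_{c,j}^2,\qquad X_k^r(\lambda)=\big(\bar\sigma_{r,j}P_{kj}(\lambda)\big)_{j'\le j<k}.$$

The vectors $X_k^r$ are padded with zeros. For a time $\tau$, set

$$\bar b_r(\tau)^2=\sum_{j<\tau}\bar\sigma_{r,j}^2,\qquad
\bar A_r(\tau)^2=\sum_{j<l<\tau}\bar\sigma_{r,j}^2\bar\sigma_{r,l}^2P_{lj}^2=\sum_{l<\tau}\bar\sigma_{r,l}^2|X_l^r|^2.\tag{13}$$

Both quantities are nondecreasing in $r$ and $\tau$, and $\bar A_r(\tau)$ is a function of $\lambda$.

For $\tau\le i<k$, Lemma 3(a) shows that the parallelogram spanned by $X_i^r$ and $X_k^r$ has area at least $|P_{ki}|\bar A_r(\tau)$. Hence, by Lemma 3(b),

$$\operatorname{GM}|X_k^r-X_i^r|\cdot\operatorname{GM}|X_i^r|\ge e^{-4}\operatorname{GM}\bar A_r(\tau).\tag{14}$$

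For $k>j'$, the ratio $|X_k^r|^2/\bar b_r(k)^2$ is a convex combination of the $P_{kj}^2$. Since $\ln^-$ is convex, Lemma 3(b) also gives

$$\operatorname{GM}\big(|X_k^r|^2+\bar b_r(k)^2\big)^{1/2}\le C\operatorname{GM}|X_k^r|.\tag{15}$$

Let $\tau_r=\min I_{4r-1}$. Call a module *valid* if, for every $1\le r\le d$,

$$\zeta_k\le Z_r\ \text{ for all }k\le\tau_r,\qquad\operatorname{GM}\bar A_r(\tau_r)\ge A_r.\tag{16}$$

**Lemma 5.** In a valid module, the following hold for $j'\le k\le k_*$ and $1\le r\le d+1$.

(a) $|\partial_\zeta\sum_cW_c(x_k)|\le M^{-40}$.

(b) There is $\widehat Y_k^r$ such that $\|Y_k^r-\widehat Y_k^r\|\le M^{-40}$ and $\frac12|X_k^r|\le|\widehat Y_k^r|\le2|X_k^r|$ for every $\lambda$.

(c) $\bar b_r(k)\le M$, $|X_k^r|\le M^{12}$, $\bar A_r(k)\le M^{13}$ and $\|Y_k\|\le3M^{12}$.

**Proof of Lemma 5.** By (6) and (16), no channel acts through time $j''$. Thus $Y''_{j''}=0$, and each impulse of the source has exactly the size recorded in $\bar\sigma$.

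Let $\widehat Y_k$ have the components $M^{-10}a_{j'}P_{kj'}$ and $M^{-10}a_{j''}P_{kj''}$ in layer $0$, the latter being zero for $k\le j''$. In channel $c=(r,\ell)$, let it equal

$$\widehat Y_{c,k}=\sum_{j<k}\sigma_{c,j}P_{kj}\,\Phi(Y_j^r/\ell).$$

Put $\varepsilon_r=M^{-40-13r}$. We prove by induction on $k$ that, for every channel $c=(r,\ell)$,

$$\|Y_k^r-Y_i^r\|\ge S^{13}\ell\ \text{ whenever }i<k\text{ and }\varphi_c(x_i)>0,\qquad\nu_c(x_k)\le\varepsilon_r.\tag{17}$$

This is immediate for $k=j'$. Suppose it holds at all times $j<k$.

*The error in $\widehat Y$.* At those times $\nu_c\le\ell$, so $\nabla W_c=\nabla\widetilde W_c$. In (11), the derivative with respect to $Y_c$ produces exactly $\widehat Y_{c,k}$. The derivative with respect to $(\zeta,Y^r)$ has norm at most $CS^{-4}\varepsilon_r$, and it acts only on the clock and on lower layers.

There are at most $S^3$ channels, and (12) gives $\sum_ja_j\max|P_{kj}|\le M^{12}$. Hence, at all times up to $k$, the error in layer $r$ is at most $M^{12}\varepsilon_{r+1}=\varepsilon_r/M$. The total error is at most $\varepsilon_0$.

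*Near orthogonality.* By (17), two vectors $\Phi(Y_j^r/\ell)$ with $j<k$ and $\varphi_c(x_j)>0$ have inner product at most $\exp(-S^{26}/2)$. Their Gram matrix therefore has eigenvalues in $[1/2,2]$. Different channels are orthogonal. So, for each $\lambda$, any linear combination of the $\widehat Y_i^r$, $i\le k$, has norm within a factor of two of the same combination of the $X_i^r$.

*Separation.* Let $i<k$ and $\varphi_c(x_i)>0$. The first factor of $\varphi_c$ forces $i>\tau_r$. The second forces $\exp\Gamma_c(x_i)<A_r/(S^{14}\ell)$. Since $\Gamma_c$ is $1/(2\ell)$-Lipschitz and $\varepsilon_0\le\ell$, it follows that

$$\operatorname{GM}|X_i^r|\le4A_r/(S^{14}\ell).$$

Now (14) and (16) give

$$\|Y_k^r-Y_i^r\|\ge\tfrac18e^{-4}S^{14}\ell-2\varepsilon_0\ge S^{13}\ell.$$

*The bound on $\nu_c$.* For each such $i$, and for $\|\xi-Y_k^r/\ell\|\le1$, the derivatives of orders at most two of $\langle\Phi(\xi),\Phi(Y_i^r/\ell)\rangle$ are at most $\exp(-S^{25})$. Since $\ell\le M^{39}$,

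$$\nu_c(x_k)\le M^{51}\exp(-S^{25})+2\varepsilon_r/M\le\varepsilon_r.$$

This completes the induction and proves (a) and (b).

By (15), (b) and Lemma 4(c), we have $\bar b_{d+1}(k_*)\le C(\sqrt\Delta+1)\le M$. The remaining bounds in (c) follow from (12), (13), (b) and the formula for the witness. $\square$

The next lemma shows that a further layer can always be switched on, and that it amplifies the earlier ones. Put $o_r=\min I_{4r-3}$.

**Lemma 6.** For each $1\le r\le S+1$, there are a valid module of depth $r-1$ and a pair $(A_r,b_r)$ continuing its parameters according to (4), such that

$$\bar b_r(o_r)\ge b_r,\qquad\operatorname{GM}\bar A_r(o_r)\ge A_r.\tag{18}$$

**Proof of Lemma 6.** The module of depth zero is valid. It has $\bar b_1(o_1)\ge M^{-10}/N$ and, by Lemma 3(b), $\operatorname{GM}\bar A_1(o_1)\ge e^{-4}M^{-20}/N^2$. This proves the case $r=1$. Assume (18) for some $r\le S$.

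*Motion of the clock.* Let $Q_{kj}$ solve (9) with $\tilde a_k=a_k$ and $\lambda=\mu$. For $j\le k$ in $I$, induction gives

$$\frac{Q_{k+1,j}-Q_{kj}}{t_k}=1-\mu\sum_{j<i\le k}a_iQ_{ij}\in[\tfrac12,1],$$

because $2B\mu mn\le\frac12$. Thus $Q_{kj}\le2Bn$, and $Q_{kj}$ increases by at least $1/2$ per step.

With $F_j$ as in (7), set

$$\widehat\zeta_k=\mu\sum_{j'\le j<k}a_jQ_{kj}F_j.$$

In any valid module, Lemma 5(a) gives $|\zeta_k-\widehat\zeta_k|\le M^{-40}$ on $I$. Since $F_j\ge0$, the sequence $\widehat\zeta_k$ is nondecreasing there, and

$$\widehat\zeta_l\ge(1+S^{-4})\widehat\zeta_k\qquad\text{if }k,l\in I\text{ and }l-k\ge n/(2S^3).\tag{19}$$

Moreover, $\mu\sum_ja_jQ_{kj}\le1/2$. Together with (7) and Lemma 5(c), this gives $\widehat\zeta_k\le M^{13}$ on $I$.

By (15), (18) and Lemma 5(b), $\|Y_j\|_\Lambda\ge c_1b_r$ on $I_{4r-3}$. Either $\zeta_j\ge c_1b_r/2$ somewhere on this block, or $F_j\ge c_1b_r/4$ throughout it. The block $I_{4r-2}$ lies between it and $\tau_r$, so in the second case

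$$\widehat\zeta_{\tau_r}\ge\mu\cdot\frac m{2S^3}\cdot\frac n{4S^3}\cdot\frac{c_1b_r}4.$$

In both cases, $\widehat\zeta_{\tau_r}\ge S^{-9}b_r\ge M^{-12}$.

*Adding a layer.* Let $Z_r$ be the least integer power of $1+S^{-5}$ that is at least $\widehat\zeta_{\tau_r}+M^{-40}$. This is an allowed threshold. Consider the module obtained by appending $(A_r,b_r,Z_r)$.

By (6) and induction on time, its new layer is zero through time $\tau_r$, and its other coordinates agree until then with those of the shorter module. It is therefore valid and still satisfies (18). We work with this module from now on.

For $i\in I_{4r}$, inequality (19) gives

$$\zeta_i\ge(1+S^{-4})\widehat\zeta_{\tau_r}-M^{-40}\ge(1+S^{-5})Z_r.$$

So the first factor of $\varphi_c(x_i)$ equals $1$ for every channel of layer $r$.

*Growth.* For $i\in I_{4r}$, let $G_i=\operatorname{GM}|X_i^r|\in(0,M^{12}]$. Every channel of layer $r$ has $\ell\le b_r\le\bar b_r(i)$. By (15) and Lemma 5(b), $\exp\Gamma_c(x_i)\le CG_i$. Hence $\varphi_c(x_i)=1$ whenever $\ell\le A_r/(eCS^{14}G_i)$.

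Since $A_r/G_i\ge M^{-33}$, the range of $\ell$ contains such values. The largest of them gives

$$\bar\sigma_{r+1,i}\ge c_2S^{-18}a_i\min\{b_r,A_r/G_i\}.$$

By Lemma 4(d), one of two cases occurs.

**Case I:** the indices where the minimum is $b_r$ have $\sum a_i^2\ge S^{140}/2$. Then $\bar b_{r+1}(o_{r+1})\ge S^{50}b_r$.

**Case II:** the indices where it is $A_r/G_i$ have $\sum a_i^2\ge S^{140}/2$. Then (13) and superadditivity give

$$\big(\operatorname{GM}\bar A_{r+1}(o_{r+1})\big)^2\ge\sum_{i\in I_{4r}}\bar\sigma_{r+1,i}^2G_i^2\ge S^{100}A_r^2.$$

In each case, the other bound in (18) persists by monotonicity. The corresponding choice in (4) proves (18) for $r+1$. $\square$

**Theorem 1.** There is an absolute constant $C$ with the following property. For all $N\ge2$, $B\ge1$ and $L,R>0$, there are a function $f$ on a finite-dimensional Euclidean space and a point $x_0$ satisfying Assumption 1, such that every iteration (2) satisfying Assumption 2 obeys

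$$\min_{0\le k\le N}f(x_k)-f^*\ \ge\ \frac{LR^2}{C\,N^{3/2}(B\ln N)^{75}}.\tag{20}$$

The dimension depends on $N$ and $B$. The function does not depend on the coefficients.

**Proof of Theorem 1.** First consider (8). If some $\delta_k>V$, then Lemma 6 with $r=S+1$ and Lemma 5(c) give

$$M^{18}=S^{50S}A_1b_1=A_{S+1}b_{S+1}\le M^{13}\cdot M,$$

which is impossible. Hence $u_k\le NV=\Delta$ for all $k\le N$ in every admissible run.

Next, take finite-rank orthogonal projections $\Pi_i$ that fix $x^*$ and converge strongly to the identity. The restriction of $f$ to the range of $\Pi_i$ has gradient $\Pi_i\nabla f$ and satisfies Assumption 1 with the same constants.

The admissible coefficient sequences form a compact set. So the gradients along all runs on $f$ form a compact set, on which $\Pi_i$ converges uniformly. By induction on $k$, the runs on the restrictions converge to the runs on $f$, uniformly in the coefficients.

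For large $i$, every admissible run on the restriction therefore has $u_k\le3\Delta/2$. Lemma 2 gives

$$f(x_k)-f^*\ge\Delta=\frac{LR^2}{54\Delta},\qquad L=6,\quad R=3\Delta.$$

Since $\Delta=S^{75}N^{3/2}$, rescaling the argument and the values of $f$ proves (20). $\square$

### 4.2. The Upper Bound

We now analyze Algorithm 1, and $\mathbb E$ refers to its random choices. Normalize $L=1$, $x^*=0$ and $f^*=0$. Write $g=\nabla f$ and $\mathcal E=f(x)+\|v\|^2/2$, so that $\|g(x)\|^2\le2\mathcal E$. Let $\mu_1=3/2$ and $\mu_2=7/3$ be the first two moments of $T$. All constants in $O(\cdot)$ are absolute.

The proof uses a modified energy, as in geometric integration [17], inside a Lyapunov function of the type in [18].

**Lemma 7.** Let $0<h\le1$, $x'=x+hTv$ and $w=v-hTg(x')$. There is a function $U$ such that, for $0\le\rho\le1$,

$$U(x,v)=\mathcal E+O(h\mathcal E),\qquad\mathbb EU(x',w)=U(x,v)+O(h^4\mathcal E),$$

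$$U(x',\rho w)=U(x',w)-\tfrac12(1-\rho^2)\|v\|^2+O\big((1-\rho)h\mathcal E\big).$$

**Proof of Lemma 7.** Let $p$ be the density of $T$. The renewal theorem with exponential remainder [19] gives $\sum_{j\ge1}p^{*j}(s)=1/\mu_1+O(e^{-c_1s})$ for $s\ge0$.

Let $\nu$ be a signed measure on $[0,\infty)$ with total mass zero, whose total variation has an exponential moment. The constant $1/\mu_1$ then contributes only $-\nu((s,\infty))/\mu_1$ to the density of $\sum_{j\ge1}p^{*j}*\nu$. Hence $\eta=\sum_{j\ge0}p^{*j}*\nu$ also has an exponential moment, and

$$\eta=\nu+p*\eta.\tag{21}$$

Let $\eta_1$ correspond to $\nu_1$, defined by

$$\int F\,d\nu_1=-\mathbb E[TF'(T)]=F(1)-2F(2)+\int_1^2F.$$

Taking the first two moments in (21) gives $\int d\eta_1=1$ and $\int s\,d\eta_1=\mu_2/(2\mu_1)$. Thus the measure $\nu_2$ defined by

$$\int\psi\,d\nu_2=\mathbb E\Big[\frac{T^2}2\psi(T)-\frac T2\int s\big(\psi(T+s)+\psi(T)\big)\,d\eta_1(s)\Big]$$

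also has mass zero. Let $\eta_2$ correspond to it.

Now put $F(s)=f(x+shv)$, $\psi(s)=\|g(x+shv)\|^2$ and

$$U(x,v)=\tfrac12\|v\|^2+\int F\,d\eta_1+h^2\int\psi\,d\eta_2.$$

The first and third claims follow from the Lipschitz continuity of $g$, the identity $\int d\eta_1=1$, and $\|w\|^2=\|v\|^2+O(h\mathcal E)$.

For the second claim, we have

$$\tfrac12\|w\|^2=\tfrac12\|v\|^2-TF'(T)+\tfrac12h^2T^2\psi(T),$$

$$f(x'+shw)=F(T+s)-\tfrac12h^2Ts\big(\psi(T+s)+\psi(T)\big)+O\big((1+s)^3h^4\mathcal E\big),$$

$$\|g(x'+shw)\|^2=\psi(T+s)+O\big((1+s)^2h^2\mathcal E\big).$$

The middle line expands $f$ at $x+(T+s)hv$. It then uses $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ for the gradients at that point and at $x'$. Integrating and taking expectations gives

$$\mathbb EU(x',w)=\tfrac12\|v\|^2+\int F\,d(\nu_1+p*\eta_1)+h^2\int\psi\,d(\nu_2+p*\eta_2)+O(h^4\mathcal E).$$

The claim follows from (21). $\square$

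**Theorem 2.** For suitable absolute constants $k_0,c_0,C$, Algorithm 1 satisfies, under Assumption 1,

$$\mathbb Ef(x_N)-f^*\le CLR^2N^{-3/2}.$$

**Proof of Theorem 2.** With $j=k+k_0$, define

$$\mathcal L_k=\mu_1^2h^2j^2U(x_k,v_k)+3\mu_1hj\langle v_k,x_k\rangle+6\|x_k\|^2.$$

Condition on $(x_k,v_k)=(x,v)$. Since $(j+1)^2(1-\rho_k^2)=10j-15$, Lemma 7 gives

$$(j+1)^2\mathbb EU(x_{k+1},v_{k+1})-j^2U(x,v)=j\big[2\mathcal E-5\|v\|^2+O\big((h+j^{-1}+jh^4)\mathcal E\big)\big].$$

The updates give

$$(j+1)\langle v_{k+1},x_{k+1}\rangle=(j-4)\big[\langle v,x\rangle+hT\|v\|^2-hT\langle g(x'),x'\rangle\big],$$

$$\|x_{k+1}\|^2=\|x\|^2+2hT\langle v,x\rangle+h^2T^2\|v\|^2.$$

By convexity, $\langle g(x'),x'\rangle\ge f(x')=f(x)+O(h\mathcal E)$. The terms in $\langle v,x\rangle$ cancel in expectation, leaving

$$\mathbb E\mathcal L_{k+1}-\mathcal L_k\le\mu_1^2h^2j\big[-f(x)-\|v\|^2+C(h+j^{-1}+jh^4)\mathcal E\big].$$

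Here $h\le c_0$, $j\ge k_0$ and $jh^4\le c_0^4$. So the right side is nonpositive if $k_0$ is large and $c_0$ is small.

We have $\mathcal L_0\le CR^2$. Completing the square in $x_N$, with $j=N+k_0$ and $c_0$ small, gives

$$\mathcal L_N\ge\mu_1^2h^2j^2\big(U(x_N,v_N)-\tfrac38\|v_N\|^2\big)\ge\tfrac12\mu_1^2h^2j^2f(x_N).$$

Since $h^2j^2\ge c_0^2N^{3/2}$, the theorem follows. $\square$

## 5. Comparison of the Three Subspaces

Fix $B\ge2$. For $p=1,2,3$, define

$$e_p(N)=\sup_{f,x_0}\ \inf_{\text{coefficients}}\ \frac{f(x_N)-f^*}{LR^2}.$$

The supremum is over all dimensions and all instances satisfying Assumption 1. The infimum is over the iterations with $p$ directions from Section 2.1 that satisfy Assumption 2. The coefficients are chosen after the function, so $e_p$ does not depend on any selection rule.

**Corollary 1.** For $N\ge2$,

| Search subspace | Lower bound on $e_p(N)$ | Upper bound on $e_p(N)$ |
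|---|---|---|
| $\operatorname{Span}\{g_k\}$ | $1/(8BN)$ | $1/(2N)$ |
| $\operatorname{Span}\{g_k,s_{k-1}\}$ | $1/\big(CN^{3/2}(B\ln N)^{75}\big)$ | $C/N^{3/2}$ |
| $\operatorname{Span}\{g_k,s_{k-1},y_{k-1}\}$ | $3/\big(32(N+1)^2\big)$ | $2/(N+1)^2$ |

In particular, $e_p(N)=N^{-(p+1)/2+o(1)}$ for fixed $B$.

**Proof of Corollary 1.** We treat the rows in order.

**Case I:** $p=1$. The upper bound is the standard one for the step $1/L$. For the lower bound, let $\delta=LR/(2BN)$ and $x_0=R$. Take $f(x)=Lx^2/2$ for $|x|\le\delta/L$, and $f(x)=\delta|x|-\delta^2/(2L)$ otherwise. Then $x_N\ge R/2$ and $f(x_N)\ge\delta R/4$.

**Case II:** $p=2$. The lower bound is Theorem 1. Some realization of Algorithm 1 is at least as good as its mean, so Theorem 2 gives the upper bound.

**Case III:** $p=3$. The stated lower bound holds on one quadratic for all methods that move in the span of past gradients [20, Theorem 2.1.7]. Nesterov's method [10] is

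$$z_{k+1}=x_k-g_k/L,\qquad x_{k+1}=z_{k+1}+\beta_k(z_{k+1}-z_k),$$

with $\beta_0=0$ and suitable $\beta_k\in[0,1)$. It satisfies $f(z_N)-f^*\le2LR^2/(N+1)^2$. This is (3) with $\alpha_k=1/L$ and $\gamma_k=\beta_k/L$. Setting $\beta_{N-1}=0$ gives $x_N=z_N$. $\square$

## 6. Conclusions and Prospect

For smooth convex functions and bounded nonnegative coefficients, the plane of the gradient and the previous step supports the exponent $3/2$ and no larger one. Within these bounds, better Hessian estimates, line searches, restarts and randomization cannot raise the exponent. The third direction used in [4,5] raises it to $2$. This is a statement about the subspace, and it does not show that the particular coefficients of [4,5] attain that rate.

Our proof does not treat negative coefficients or arbitrarily long steps, and it requires a very large dimension. It would be useful to remove these restrictions, and to decide whether any logarithmic factor is needed in (20).
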